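# Cumulative residual screening under arbitrary random censoring: universal deviation bounds and the exact signal threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** The sure screening theorem for the censored cumulative residual utility assumes that a fixed fraction of subjects can be followed to the end of the study. It also requires signals of order $n^{-\alpha}$ with $\alpha<1/2$. We estimate the utility from the influence residuals of the Kaplan–Meier estimator and prove a deviation inequality with universal constants. It holds for every independent censoring distribution and gives sure screening for all $\alpha<1$. We then determine the exact signal threshold. Among $p_n$ continuous covariates, a signal of $(1+\epsilon)\log p_n/(2\pi^2n)$ suffices to rank a sparse set of active variables above all variables independent of the failure time, whatever the censoring distribution. For no censoring distribution can any procedure improve this constant. When the failure and censoring distributions are fixed and the former is continuous, the same ranking attains the optimal constant for that pair without knowing it.

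**Keywords** Cumulative residual · Heavy censoring · Minimax threshold · Model-free screening · Sure screening property

## 1 Introduction

Genomic studies routinely record a number of covariates $p_n$ that far exceeds the sample size $n$. Sure independence screening, introduced by Fan and Lv (2008), discards most of them by a marginal statistic while keeping the active ones with high probability. Fan and Song (2010) treated generalized linear models and bounded the size of the selected set. Model-free utilities were developed by Zhu et al. (2011), Li et al. (2012) and Mai and Zou (2015).

For censored outcomes, Zhao and Li (2012) and Gorst-Rasmussen and Scheike (2013) worked with hazard models, and Song et al. (2014) used a weighted Kendall's $\tau$. Zhang et al. (2018) proposed censored cumulative residual independent screening (CCRIS), whose utility $\omega_k$ is a censored version of the functional of Hoeffding (1948). They assumed that the censoring time satisfies
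$$P(C\ge\tau)=P(C=\tau)\ge\delta>0 \tag{1}$$
and that $\omega_k\ge2cn^{-\alpha}$, with $\alpha<1/2$, for each of the $a_n$ active variables. Their Theorem 1 bounds the probability of missing an active variable by $O\{a_n\exp(-\eta n^{1-2\alpha})\}$, where $\eta$ depends on the underlying distributions.

Other model-free procedures include those of Zhou and Zhu (2017) and Liu et al. (2018). The recent theorem of Chen et al. (2026) still has a positivity condition and the exponent $n^{1-2\alpha}$. Zhang et al. (2021) and Li et al. (2023) cope with heavy censoring by changing the target to dependence on the observed time and status. The available deviation inequalities show why positivity is hard to remove. The bound of Bitouzé et al. (1999) multiplies the Kaplan–Meier error by the censoring survival function, and the bounds of Goldberg (2019) deteriorate with the probability of being at risk at the end of the study.

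We retain the utility $\omega_k$, replace its estimator, and introduce a companion utility $\kappa_k\ge\omega_k$. This gives three improvements. First, condition (1) is removed, and the constants do not depend on any distribution. Second, the exponent $n^{1-2\alpha}$ becomes $n^{1-\alpha}$, which is optimal. Third, we find the exact constant in the minimal signal, both uniformly over all distributions and for each fixed pair of a continuous failure distribution and a censoring distribution. To our knowledge, no exact threshold has been published for model-free screening with censored outcomes, even under (1).

Several ingredients are known. Our residuals are centered infinitesimal jackknife pseudo-observations (Andersen et al. 2003; Parner et al. 2023), and the approximate conditional unbiasedness of pseudo-observations is due to Graw et al. (2009). Maximizing over the response is the idea behind Kolmogorov filters (Mai and Zou 2015; Liu et al. 2018). For complete data, the scale $\log p_n/n$ for degenerate rank statistics appears in Drton et al. (2020). The factor $\pi^{-2}$ is the leading Cramér–von Mises eigenvalue (Anderson and Darling 1952). Our contribution is to show that this scale and the sharp constant persist under arbitrary independent censoring, including when risk sets are too small for a normal approximation.

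Section 2 defines the procedure, Sect. 3 states its properties, and Sect. 4 discusses their scope. The proofs are in the Appendix.

## 2 Screening procedures

Let $T$ and $C$ be failure and censoring times in $(0,\infty)$, and let $\mathbf Z=(Z_1,\ldots,Z_{p_n})^{\mathrm T}$. We observe $n$ independent copies of $(X,\Delta,\mathbf Z)$, where $X=\min(T,C)$ and $\Delta=I(T\le C)$. As in Zhang et al. (2018), $C$ is independent of $(T,\mathbf Z)$ throughout. Unless stated otherwise, all distributions may have atoms and may depend on $n$.

Write $H(t)=P(T>t)$ and $G(t)=P(C\ge t)$, and let $\Gamma$ be the law of $C$. The active set $\mathcal A$ consists of those $k$ for which $P(T>t\mid\mathbf Z)$ depends on $Z_k$, and $a_n=|\mathcal A|$. Define
$$d_k(t,z)=\operatorname{cov}\{I(T>t),I(Z_k<z)\},\qquad \omega_k=E\{d_k(X,Z_k)^2\}.$$

Zhang et al. (2018) write $\|d_k\|_n^2$ for this utility and express $d_k$ through the weight $\Delta/G(X)$. Under (1), with $G$ taken left-continuous, their expression equals $d_k(t,z)-P\{T>\max(t,\tau),Z_k<z\}$. It agrees with ours when $T\le\tau$ almost surely. Otherwise it does not vanish under independence, so we use the covariance in all cases.

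For a probability measure $\mu$ on $[0,\infty]$ and a function $f$ on $[0,\infty)$, put
$$\|f\|_\mu^2=\int\sup_{t\le u}f(t)^2\,\mu(du).$$
The companion utility takes the largest cumulative residual over the follow-up period:
$$\kappa_k=E\|d_k(\cdot,Z_k)\|_\Gamma^2=E\Big\{\sup_{t\le C}d_k(t,Z_k)^2\Big\}.$$
Since $X\le C$, we have $\kappa_k\ge\omega_k$. A signal condition on $\kappa_k$ is therefore weaker than the same condition on $\omega_k$.

Let $Y(s)=\sum_iI(X_i\ge s)$ and $D(s)=\sum_i\Delta_iI(X_i=s)$, and let $\widehat H(t)=\prod_{s\le t}\{1-D(s)/Y(s)\}$ be the Kaplan–Meier estimator. The Kaplan–Meier estimator $\widehat\Gamma$ of $\Gamma$ puts mass $1/\{n\widehat H(X_i)\}$ at each censored $X_i$ and the remaining mass at $\infty$. With $\widehat G(t)=\widehat\Gamma[t,\infty]$, induction over the observed times gives
$$Y(t)=n\widehat H(t-)\widehat G(t). \tag{2}$$

The residual of subject $i$ is
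$$r_i(t)=n\widehat H(t)\sum_{s\le t}\frac{I(X_i\ge s)D(s)/Y(s)-\Delta_iI(X_i=s)}{Y(s)-D(s)}, \tag{3}$$
where the sum is over times with $0<D(s)<Y(s)$. It equals $n$ times the derivative of the case-weighted Kaplan–Meier estimator with respect to the $i$th weight, evaluated at unit weights. Without censoring, it is $I(T_i>t)-\widehat H(t)$. We set
$$\widehat d_k(t,z)=\frac1n\sum_{i=1}^nr_i(t)I(Z_{ik}<z),$$
$$\widehat\omega_k=\frac1n\sum_{j=1}^n\widehat d_k(X_j,Z_{jk})^2,\qquad \widehat\kappa_k=\frac1n\sum_{j=1}^n\|\widehat d_k(\cdot,Z_{jk})\|_{\widehat\Gamma}^2 .$$
Each statistic takes $O(n^2)$ operations and needs no truncation time or bandwidth.

Variables can be selected by thresholding,
$$\widehat{\mathcal A}=\{k:\widehat\kappa_k\ge cn^{-\alpha}\},$$
or by keeping the top-ranked ones. We measure the quality of the ranking by the minimum model size
$$\mathcal S=\#\{k:\widehat\kappa_k\ge\min_{j\in\mathcal A}\widehat\kappa_j\}.$$

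## 3 Theoretical properties

The letter $K$ denotes a universal constant whose value may change between occurrences. The following conditions are imposed only where they are named.

A1. For some $c>0$ and $\alpha\in[0,1)$, $\min_{k\in\mathcal A}\kappa_k\ge2cn^{-\alpha}$.

A2. Each inactive $Z_k$ has a continuous distribution and is independent of $T$.

The independence in A2 follows from the assumptions of the ranking theorem of Zhang et al. (2018). The covariates may otherwise be arbitrarily dependent.

**Theorem 1** *For all distributions, all $n$ and $k$, and all $v>0$,*
$$P\big(|\widehat\kappa_k^{1/2}-\kappa_k^{1/2}|\ge v\big)\le K\exp(-nv^2/K). \tag{4}$$
*Under condition A1,*
$$P(\mathcal A\subseteq\widehat{\mathcal A})\ge1-Ka_n\exp(-cn^{1-\alpha}/K).$$
*Moreover, $\widehat{\mathcal A}\subseteq\{k:\kappa_k\ge cn^{-\alpha}/2\}$ with probability at least $1-Kp_n\exp(-cn^{1-\alpha}/K)$. All three statements remain true when $(\kappa_k,\widehat\kappa_k)$ is replaced throughout by $(\omega_k,\widehat\omega_k)$.*

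The utilities and their estimators lie in $[0,1]$, so (4) gives
$$P\Big(\max_k|\widehat\omega_k-\omega_k|\ge cn^{-\alpha}\Big)\le Kp_n\exp(-c^2n^{1-2\alpha}/K).$$
Both conclusions of Theorem 1 of Zhang et al. (2018) thus hold for the new estimator without (1), the second with a larger exponent.

The sharp threshold rests on a finer bound for irrelevant variables. Let $\mathcal D=\{(X_i,\Delta_i):i\le n\}$, write $|\cdot|$ for the Euclidean norm, and define
$$N(\mathbf v)=n^{-1/2}\Big\|\sum_{i=1}^nv_ir_i\Big\|_{\widehat\Gamma},\qquad\widehat\lambda=\max_{|\mathbf v|\le1}N(\mathbf v)^2 .$$

**Theorem 2** *For every data set, $\widehat\lambda\le1/4$. If $Z_k$ is continuous and independent of $T$, then for all $n$ and all $x\ge1$,*
$$P\Big\{(n\widehat\kappa_k)^{1/2}>\pi^{-1}(2\widehat\lambda x)^{1/2}+Kx^{3/10}\,\Big|\,\mathcal D\Big\}\le9e^{-x}.$$

This holds for every censoring pattern, with no upper limit on $x$.

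To define the population counterpart of $\widehat\lambda$, take a bounded function $h$ with $Eh(T)=0$ and put
$$\bar h(t)=E\{h(T)I(T>t)\},\qquad J(h)=E\big[E\{h(T)\mid X,\Delta\}^2\big].$$
Let $\lambda(H,G)$ be the smallest $\lambda\ge 0$ such that $\|\bar h\|_\Gamma^2\le\lambda J(h)$ for all such $h$. Lemma 3 shows that $\lambda(H,G)\le1/4$.

We consider two settings.

(U) All distributions may vary with $n$, and $\lambda=1/4$.

(F) The marginals $H$ and $G$ are fixed, $H$ is continuous, and $\lambda=\lambda(H,G)>0$.

**Theorem 3** *In either setting, assume condition A2, $L_n\to\infty$, $\log a_n=o(L_n)$ and*
$$\min_{k\in\mathcal A}\kappa_k\ge\frac{2\lambda}{\pi^2}\,\frac{L_n}{n}. \tag{5}$$
*Then $P\{\mathcal S\le a_n+p_ne^{-(1-\epsilon)L_n}\}\to1$ for every $\epsilon\in(0,1)$.*

No procedure reduces the dimension by an essentially larger factor, even if it knows $H$ and $G$.

**Theorem 4** *(i) Let $L_n\to\infty$, $L_n=o(n)$ and $\epsilon>0$. Prescribe any sequence of censoring distributions in setting (U), or any pair $(H,G)$ in setting (F). There are laws $P_1,\ldots,P_{p_n}$ with the prescribed marginals, satisfying A2 and (5), such that $\mathcal A=\{k\}$ under $P_k$ and*
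$$\min_kP_k(k\in\widetilde{\mathcal A})\to0$$
*for every selection rule with $|\widetilde{\mathcal A}|\le p_ne^{-(1+\epsilon)L_n}$. In setting (U), these laws also satisfy (5) with $\omega_k$ in place of $\kappa_k$.*

*(ii) For every censoring distribution, every $v\in(0,1/26]$ and every nonnegative estimator $\widetilde\omega_k$, some law of $(T,\mathbf Z)$ gives*
$$P\big(|\widetilde\omega_k^{1/2}-\omega_k^{1/2}|\ge v\big)\ge\tfrac14\exp(-32\pi^2nv^2).$$
*The same holds for $\kappa_k$.*

Consider the usual ultrahigh-dimensional regime, in which $a_n\le n$ and $\log n\ll\log p_n\ll n$, and assume A2. For either utility, Theorems 3 and 4 identify the critical signal as
$$\frac{\log p_n}{2\pi^2n}.$$
At $1+\epsilon$ times this level, $P(\mathcal S=a_n)\to1$ under every sequence of censoring distributions. At $1-\epsilon$ times this level, there is no censoring distribution under which a rule retaining at most $p_n^{\epsilon^2}$ variables screens surely over the whole class. Heavier censoring can reduce the utility of a covariate, but it does not raise the level that the utility must exceed.

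## 4 Conclusion

Cumulative residual screening needs no positivity condition once the residuals (3) are used. The resulting procedure has an optimal deviation exponent and attains the exact trade-off between signal and model size.

The results have some limits. We keep the assumption that censoring is independent of $(T,\mathbf Z)$. The exact constant requires continuous inactive covariates and $\log a_n=o(L_n)$, although Theorem 1 requires neither. The least favourable laws for $\omega_k$ have tied failure times, whereas for $\kappa_k$ the threshold is also exact for each continuous failure distribution. We have not optimized $K$ or carried out a numerical study.

## Appendix: Theoretic Proofs

We use the following published results.

(T1) *Bernstein's inequality* (van de Geer 1995, Lemma 2.1). A martingale $M$ starting at zero, with jumps bounded by $b$ and predictable variation at most $v$, satisfies $P(\sup|M|\ge a)\le2\exp[-a^2/\{2(v+ab)\}]$.

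(T2) *The Dvoretzky–Kiefer–Wolfowitz inequality* (Massart 1990). An empirical distribution function based on $m$ observations satisfies $P(m\sup|F_m-F|^2>v)\le2e^{-2v}$.

(T3) *A maximal inequality* (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). If a measurable class with envelope $F$ has uniform $L_2$ covering numbers at most $(K/\epsilon)^K$, then $E\sup_f|(\mathbb P_n-P)f|^2\le KPF^2/n$. Bounded families that are totally ordered pointwise have such covering numbers. The property is preserved by sums and products of two bounded classes, and by multiplication by a fixed function.

(T4) *One-sided bounded differences* (Boucheron et al. 2013, Theorem 6.7). Let $W$ be a function of independent variables, and let $W_i$ be its infimum over the $i$th variable. If $\sum_i(W-W_i)^2\le v$, then $P(W>EW+a)\le e^{-a^2/(2v)}$.

(T5) *Gaussian comparisons* (Ledoux and Talagrand 1991, Theorems 3.18 and 4.4, Lemmas 4.5 and 6.3). Let $N(\mathbf v)=\sup_{\mathbf a\in\mathcal B}\langle\mathbf a,\mathbf v\rangle$ be a seminorm and $\mathbf g$ a standard normal vector. Then $\mathcal B$ contains a Euclidean $\epsilon$-net of log-cardinality at most $KEN(\mathbf g)^2/\epsilon^2$. If $\boldsymbol\eta$ has independent centered coordinates bounded by 2, then $EN(\boldsymbol\eta)^2\le KEN(\mathbf g)^2$.

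(T6) *The first Lebedev–Milin inequality* (Duren 1983, Section 5.1). If $\sum_{j\ge0}\beta_jw^j=\exp(\sum_{j\ge1}\alpha_jw^j)$, then $\sum|\beta_j|^2\le\exp(\sum j|\alpha_j|^2)$.

(T7) *Grünbaum's inequality* (Grünbaum 1960). A closed half-space containing the centroid of a convex body contains at least $1/e$ of its volume.

We drop the subscript $k$ when a single covariate is involved.

**Lemma 1** *Define*
$$\mathcal R_1=\big\|\sup_z|\widehat d(\cdot,z)-d(\cdot,z)|\big\|_{\widehat\Gamma},\qquad\mathcal R_2=\sup_z\big|\|d(\cdot,z)\|_{\widehat\Gamma}-\|d(\cdot,z)\|_\Gamma\big|.$$
*For every $x>0$, $\mathcal R_1+\mathcal R_2\le K(x/n)^{1/2}$ with probability at least $1-Ke^{-x/K}$. Also, $|\widehat d|\le1$.*

*Proof* **Step 1: reduction to an exponential failure time.** Let $\ell=-\log H$, and let $U$ be an independent uniform variable. Put
$$T^*=-\log[H(T)+U\{H(T-)-H(T)\}],\qquad C^*=\ell(C)\in[0,\infty].$$
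Then $T^*$ is standard exponential. Almost surely, $T\le t$ if and only if $T^*\le\ell(t)$, so $\Delta$ is unchanged.

The failures tied at a time $s$ become consecutive failures in the starred sample. Their risk sets are the original risk set at $s$, less the members of the tied group that have already failed. The case-weighted Kaplan–Meier product therefore telescopes. Hence $\widehat H=\widehat H^*\circ\ell$ and $r_i=r_i^*\circ\ell$, and $\widehat\Gamma^*$ is the image of $\widehat\Gamma$ under $\ell$. Since $d(t,z)=d^*(\ell(t),z)$, we get $\mathcal R_1\le\mathcal R_1^*$.

On each interval $[\ell(t-),\ell(t)]$, the function $d^*(s,z)$ is affine in $e^{-s}$. Thus $\sup_{s\le\ell(u)}|d^*(s,z)|=\sup_{t\le u}|d(t,z)|$, and $\mathcal R_2=\mathcal R_2^*$. We may therefore assume that $H(t)=e^{-t}$ and $C\in[0,\infty]$.

Put $y=HG$, $b(t,z)=P(Z<z\mid T>t)$ and $A(t,z)=b(t,z)-b(0,z)$. Then $d=HA$ and $|A|\le1$. For almost every $t$,
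$$\partial_tA=b-P(Z<z\mid T=t),\qquad|\partial_td|\le H. \tag{A.1}$$

Write $Y_i=Y(X_i)$. Let $\widehat b_i(z)$ be the proportion with $Z_j<z$ among the other subjects at risk at $X_i$, taken as zero if there are none. By (3), $\widehat d=\widehat H\widehat A$, where
$$\widehat A(t,z)=\sum_{X_i\le t}\Delta_i\frac{\widehat b_i(z)-I(Z_i<z)}{Y_i}.$$
With $\widehat\Lambda(t)=\sum_{X_i\le t}\Delta_i/Y_i$, we have $|\widehat A|\le\widehat\Lambda\le-\log\widehat H$. As $w\log^2w\le1$ on $(0,1]$,
$$\widehat d^{\,2}\le\widehat H,\qquad d^2\le H^2. \tag{A.2}$$
The lemma is now trivial unless $8\le x\le n$, which we assume.

**Step 2: a horizon adapted to $x$.** Let $t_*=\sup\{t\ge0:y(t)\ge x/n\}$. Left continuity gives $y(t_*)\ge x/n\ge P(X>t_*)$. Let $\mathcal E$ be the event that $\#\{i:X_i>t_*\}\le2x$ and
$$\frac12\le\frac{Y(t)}{ny(t)}\le2,\qquad|\widehat\Lambda(t)-t|\le1\qquad\text{for all }t\le t_*.$$

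The process $Y/y$ is a martingale on $[0,t_*]$. Doob's inequality for its exponentials and the binomial Chernoff bounds show that the conditions on the counts fail with probability at most $3e^{-x/8}$. The martingale $\int_0^tI(Y\ge ny/2)\,d\{\widehat\Lambda(s)-s\}$, $t\le t_*$, has jumps at most $2/x$. Its predictable variation is at most $\int_0^{t_*}2/\{ny(s)\}\,ds\le2/x$, because $y(s)\ge e^{t_*-s}y(t_*)$. By (T1), $P(\mathcal E^c)\le5e^{-x/8}$.

On $\mathcal E$, the risk set sizes at failures in $[0,t_*]$ are distinct integers not less than 4. On that interval, therefore,
$$0\le-\log\widehat H-\widehat\Lambda\le\sum_{m\ge4}\frac1{m(m-1)}<1.$$
Writing $\rho=\log(H/\widehat H)$ and using (2), we obtain on $\mathcal E$
$$|\rho|\le2\ \text{ and }\ \widehat G\le KG\ \text{ on }[0,t_*],\qquad\widehat H(t_*)\widehat G(t_*+)\le2x/n. \tag{A.3}$$

Define $R(t)=0$ for $t>t_*$ and
$$R(t)=H(t)^{3/4}\Big\{\sup_z|\widehat A(t,z)-A(t,z)|+|\rho(t)|\Big\},\qquad t\le t_*.$$
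Steps 3 and 4 show that, with probability at least $1-Ke^{-x/K}$,
$$\|R\|_\Gamma^2\le Kx/n. \tag{A.4}$$

**Step 3: the linear part.** Let $\Psi$ consist of the constant 1 and the functions $\psi_z=b(X,z)-I(Z<z)$. For $t\le t_*$, (A.1) gives
$$E\frac{\Delta I(X\le t)\psi_z}{y(X)}=A(t,z),\qquad E\frac{\Delta I(X\le t)}{y(X)}=t.$$
Put $\varphi=\Delta I(X\le t_*)H(X)^{3/4}/y(X)$ and
$$f_{t,\psi}=\varphi\,e^{-3(t-X)/4}I(X\le t)\,\psi,\qquad R_0(t)=I(t\le t_*)\sup_{\psi\in\Psi}|(\mathbb P_n-P)f_{t,\psi}|.$$

Both $\psi_z$ and $e^{-3(t-X)/4}I(X\le t)=\min\{1,e^{-3(t-X)/4}\}-I(X>t)$ are differences of bounded families monotone in their index. So (T3) applies to $\{f_{t,\psi}:t\le \min(u,t_*),\ \psi\in\Psi\}$ with envelope $\varphi I(X\le u)$.

The variable $\zeta=\varphi G(X)^{1/2}$ satisfies
$$\zeta^2\le n/x,\qquad E\zeta^2=\int_0^{t_*}H(s)^{1/2}ds\le2.$$
Integrating (T3) against $\Gamma(du)$ yields $E\|R_0\|_\Gamma^2\le KE\zeta^2/n\le K/n$.

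We now use the martingale argument of Yurinskii (1974). Replacing observation $i$ by an independent copy changes $n\|R_0\|_\Gamma$ by at most $\zeta_i+\zeta_i'$. Its Doob martingale thus has increments bounded by $\zeta_i+E\zeta\le2(n/x)^{1/2}$ and predictable variation at most $8n$. Taking $a=(nx)^{1/2}$ in (T1) shows that $\|R_0\|_\Gamma\le K(x/n)^{1/2}$ with probability at least $1-2e^{-x/20}$.

**Step 4: the remainder.** For a failure with $X_i\le t_*$, let $\mu_i=ny(X_i)$ and
$$V_i=1+(Y_i-1)\sup_z\{\widehat b_i(z)-b(X_i,z)\}^2+\frac{(Y_i-\mu_i)^2}{Y_i+\mu_i}.$$
Given observation $i$, the count $Y_i-1$ is binomial with parameters $n-1$ and $y(X_i)$. Given also the risk set, the covariates of its other members are independent with $P(Z_j<z)=b(X_i,z)$. By (T2), the second term of $V_i$ has an exponential tail.

By (T1), $|Y_i-\mu_i|\le K\{(\mu_iv)^{1/2}+v+1\}$ with conditional probability at least $1-2e^{-v}$. The third term is at most $\min\{|Y_i-\mu_i|,(Y_i-\mu_i)^2/\mu_i\}$, which is then at most $K(v+1)$. Hence, for a universal $K_0$,
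$$E(e^{V_i/K_0}\mid X_i,\Delta_i)\le2. \tag{A.5}$$

On $\mathcal E$, uniformly in $z$,
$$\left|\frac{\widehat b_i(z)-I(Z_i<z)}{Y_i}-\frac{b(X_i,z)-I(Z_i<z)}{\mu_i}\right|+\left|\log\frac{Y_i}{Y_i-1}-\frac1{\mu_i}\right|\le K\frac{V_i^{1/2}}{\mu_i^{3/2}}.$$
Let $w_i=H(X_i)^{1/4}/\mu_i$, and let all sums in this step run over failures in $[0,t_*]$. Since $H$ decreases,
$$R(t)\le2R_0(t)+K\sum_{X_i\le t}w_i\Big\{\frac{V_i}{nG(X_i)}\Big\}^{1/2}.$$
By the Cauchy–Schwarz inequality and $\Gamma[X_i,\infty]=G(X_i)$, the squared $\Gamma$-norm of the last sum is at most $n^{-1}(\sum w_i)(\sum w_iV_i)$.

We have $E\sum w_i=\int_0^{t_*}H^{1/4}\le4$. On $\mathcal E$,
$$\sum w_i\le2\int_0^{t_*}e^{-s/4}d\widehat\Lambda(s)\le\frac12\int_0^\infty e^{-s/4}(s+1)\,ds=10.$$
Convexity therefore gives, on $\mathcal E$,
$$\exp\Big(\frac{\sum w_iV_i}{10K_0}\Big)\le1+\frac1{10}\sum w_ie^{V_i/K_0}.$$
By (A.5), the right side has mean at most 2. Thus $P(\mathcal E,\sum w_iV_i>x)\le2e^{-x/(10K_0)}$, which proves (A.4).

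**Step 5: the bound on $\mathcal R_1$.** Suppose that $\mathcal E$ and (A.4) hold. On $[0,t_*]$, (A.3) gives
$$|\widehat d-d|\le\widehat H|\widehat A-A|+|\widehat H-H|\le KR.$$
The running maximum of $R^2$ is constant after $t_*$, and $\widehat G\le KG$ on $[0,t_*]$. Hence $\|R\|_{\widehat\Gamma}\le K\|R\|_\Gamma$.

For $t>t_*$, (A.2) and (A.3) give $(\widehat d-d)^2\le K\widehat H(t_*)$. These times contribute at most $K\widehat H(t_*)\widehat G(t_*+)\le Kx/n$ to $\mathcal R_1^2$. So $\mathcal R_1^2\le Kx/n$.

**Step 6: the bound on $\mathcal R_2$.** By (A.1) and (A.2), the function $m_z(u)=\sup_{t\le u}d(t,z)^2$ is absolutely continuous, with $m_z(0)=0$ and $0\le m_z'\le2H^2$. We have $\|d(\cdot,z)\|_\Gamma^2=\int Gm_z'$, and likewise for $\widehat\Gamma$. The triangle inequality yields
$$\mathcal R_2^2\le2\int_0^\infty H^2(\widehat G^{1/2}-G^{1/2})^2ds.$$
The part beyond $t_*$ is at most $H(t_*)^2\{\widehat G(t_*+)+G(t_*+)\}\le Kx/n$.

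On $[0,t_*]$, $\widehat G/G=e^\rho Y/(ny)$ almost everywhere. With $V(s)=(Y-ny)^2/(Y+ny)$, the integrand is then at most
$$KH^2G\Big\{\Big(\frac Y{ny}-1\Big)^2+\rho^2\Big\}\le K\big(n^{-1}HV+H^{1/2}GR^2\big).$$
Here $G(s)R(s)^2\le\|R\|_\Gamma^2\le Kx/n$. The proof of (A.5) also gives $Ee^{V(s)/K_0}\le2$. By Jensen's inequality, $\int_0^{t_*}HV\,ds\le x$ with probability at least $1-2e^{-x/K_0}$. This completes the proof. □

*Proof of Theorem 1* By the triangle inequality,
$$\Big|\widehat\kappa^{1/2}-\Big\{\frac1n\sum_j\|d(\cdot,Z_j)\|_\Gamma^2\Big\}^{1/2}\Big|\le\mathcal R_1+\mathcal R_2.$$
By (2), $Y/n\le\widehat G$, so the empirical law of the $X_j$ is stochastically smaller than $\widehat\Gamma$. Consequently,
$$\Big|\widehat\omega^{1/2}-\Big\{\frac1n\sum_jd(X_j,Z_j)^2\Big\}^{1/2}\Big|\le\mathcal R_1.$$

Each expression in braces is an average $\bar m$ of independent variables in $[0,1]$, with mean $m=\kappa$ or $m=\omega$. By (T1), $|\bar m-m|\le K\{(mx/n)^{1/2}+x/n\}$ with probability at least $1-2e^{-x}$. This implies $|\bar m^{1/2}-m^{1/2}|\le K(x/n)^{1/2}$. Lemma 1 now proves (4) for both utilities.

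Take $v=(cn^{-\alpha})^{1/2}/4$. If the error in (4) is less than $v$, a variable with utility at least $2cn^{-\alpha}$ is selected, and one with utility below $cn^{-\alpha}/2$ is not. Union bounds give the other two statements. □

**Lemma 2** *For every data set, the seminorm $N$ satisfies $N(1,\ldots,1)=0$ and $N(\mathbf v)\le|\mathbf v|/2$. For a standard normal vector $\mathbf g$, $EN(\mathbf g)^2\le16$.*

*Proof* Write (3) as $r_i(t)=n^{1/2}\widehat H(t)\sum_{s\le t}e_{s,i}$, which defines vectors $\mathbf e_s\in\mathbb R^n$. Then
$$N(\mathbf v)=\Big\|\widehat H(\cdot)\sum_{s\le\cdot}\langle\mathbf e_s,\mathbf v\rangle\Big\|_{\widehat\Gamma}.$$
Each $\mathbf e_s$ is supported on the risk set at $s$, has coordinates summing to zero, and is constant on every later risk set. So these vectors are orthogonal to each other and to $(1,\ldots,1)$. By direct calculation and (2),
$$|\mathbf e_s|^2=\frac{nD(s)}{Y(s)\{Y(s)-D(s)\}}=\frac1{\widehat G(s)}\Big\{\frac1{\widehat H(s)}-\frac1{\widehat H(s-)}\Big\}.$$

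For $t_0\le t\le u$ with $\widehat H(t)>0$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_{t_0<s\le t}\langle\mathbf e_s,\mathbf v\rangle\Big)^2\le\Big\{\frac1{\widehat H(t)}-\frac1{\widehat H(t_0)}\Big\}\sum_{s\le u}\frac{\langle\mathbf e_s,\mathbf v\rangle^2}{\widehat G(s)|\mathbf e_s|^2}.$$
Integration against $\widehat\Gamma(du)$ cancels the factor $\widehat G(s)$. By Bessel's inequality,
$$\Big\|\widehat H(\cdot)\sum_{t_0<s\le\cdot}\langle\mathbf e_s,\mathbf v\rangle\Big\|_{\widehat\Gamma}^2\le|\mathbf v|^2\sup_{t\ge t_0}\widehat H(t)\Big\{1-\frac{\widehat H(t)}{\widehat H(t_0)}\Big\}. \tag{A.6}$$
Taking $t_0=0$ gives $N(\mathbf v)\le|\mathbf v|/2$.

The variables $g_s=\langle\mathbf e_s,\mathbf g\rangle$ are independent. Summation by parts gives
$$\Big|\widehat H(t)\sum_{s\le t}g_s\Big|\le2\max_{t'\le t}\Big|\sum_{s\le t'}\widehat H(s)g_s\Big|.$$
Doob's $L_2$ inequality then yields
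$$EN(\mathbf g)^2\le16\sum_s\widehat G(s)\widehat H(s)^2|\mathbf e_s|^2\le16\sum_s\{\widehat H(s-)-\widehat H(s)\}\le16.\qquad\square$$

*Proof of Theorem 2* Lemma 2 gives $\widehat\lambda\le1/4$. Condition on $\mathcal D$. The statistic depends on the covariate only through its ranks, so we may replace the $Z_i$ by independent uniform variables $U_i$. Put $\xi_i(u)=I(U_i<u)-u$. For a seminorm $N'$ and a function $\boldsymbol\eta:[0,1]\to\mathbb R^n$, write
$$[\boldsymbol\eta]_{N'}^2=\int_0^1N'(\boldsymbol\eta(u))^2du.$$
We first prove that
$$P\big\{[\boldsymbol\xi]_N>\pi^{-1}(2\widehat\lambda x)^{1/2}+Kx^{3/10}\big\}\le3e^{-x}. \tag{A.7}$$

**Step 1: linear functionals.** For a cosine polynomial $\phi(u)=\sum_{j\ge1}c_j\cos(\pi ju)$, apply (T6) with $\alpha_j=c_j/2$. Parseval's identity gives
$$\log\int_0^1e^{\phi}\le\frac14\sum jc_j^2\le\frac14\sum j^2c_j^2=\frac1{2\pi^2}\int_0^1\phi'^2.$$
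By approximation, the outer inequality holds for every absolutely continuous $\phi$ with mean zero and $\phi'\in L_2$.

Let $\mathbf f=(f_1,\ldots,f_n)$ be deterministic, with $\int|\mathbf f|^2\le\widehat\lambda$. The variable $\int f_i\xi_i$ is a mean-zero function of $U_i$ with derivative $-f_i$. By independence, $\int\langle\mathbf f,\boldsymbol\xi\rangle$ is sub-Gaussian with variance proxy $\widehat\lambda/\pi^2$. Hence
$$P\Big\{\int\langle\mathbf f,\boldsymbol\xi\rangle>\pi^{-1}(2\widehat\lambda v)^{1/2}\Big\}\le e^{-v},\qquad v>0. \tag{A.8}$$

**Step 2: discretization.** Put $\epsilon=x^{-1/5}/2$ and $M=\lceil\epsilon^{-2}\rceil$. Write $N(\mathbf v)=\sup_{\mathbf a\in\mathcal B}\langle\mathbf a,\mathbf v\rangle$, where $\mathcal B$ is symmetric, convex and contained in the ball of radius $\widehat\lambda^{1/2}$. By Lemma 2 and (T5), it has an $\epsilon$-net $\mathcal B_0\subseteq\mathcal B$ with $\log|\mathcal B_0|\le K\epsilon^{-2}$. Then $N\le N_0+N_1$, where
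$$N_0(\mathbf v)=\max_{\mathbf a\in\mathcal B_0}|\langle\mathbf a,\mathbf v\rangle|,\qquad N_1(\mathbf v)=\sup_{\mathbf a\in2\mathcal B,\ |\mathbf a|\le\epsilon}\langle\mathbf a,\mathbf v\rangle.$$
Let $\bar{\boldsymbol\xi}$ be obtained by averaging $\boldsymbol\xi$ over each of $M$ equal subintervals of $[0,1]$. We have
$$[\boldsymbol\xi]_N\le[\bar{\boldsymbol\xi}]_{N_0}+[\bar{\boldsymbol\xi}]_{N_1}+[\boldsymbol\xi-\bar{\boldsymbol\xi}]_N. \tag{A.9}$$

Consider the step functions $\mathbf f$ equal to $M^{1/2}\beta_l\mathbf a_l$ on the $l$th subinterval. Here $\mathbf a_l\in\mathcal B_0$, and $\boldsymbol\beta$ ranges over an $\epsilon$-net of the unit sphere of $\mathbb R^M$ with at most $(3/\epsilon)^M$ points. There are at most $\exp(K\epsilon^{-4})$ such functions, each has $\int|\mathbf f|^2\le\widehat\lambda$, and
$$[\bar{\boldsymbol\xi}]_{N_0}\le(1-\epsilon)^{-1}\max_{\mathbf f}\int\langle\mathbf f,\boldsymbol\xi\rangle.$$
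By (A.8) and a union bound, with probability at least $1-e^{-x}$,
$$[\bar{\boldsymbol\xi}]_{N_0}\le\frac{1+2\epsilon}\pi\{2\widehat\lambda(x+K\epsilon^{-4})\}^{1/2}\le\pi^{-1}(2\widehat\lambda x)^{1/2}+Kx^{3/10}.$$

**Step 3: the other two terms of (A.9).** Each has the form $W=[\boldsymbol\eta]_{N'}$, with $N'\le2N$ and $N'\le\sigma|\cdot|$. The coordinate $\eta_i$ depends only on $U_i$, is centered and bounded by 2, and has $L_2[0,1]$ norm at most $\beta$.

For $[\bar{\boldsymbol\xi}]_{N_1}$, take $\sigma=\epsilon$ and $\beta=1$. For $[\boldsymbol\xi-\bar{\boldsymbol\xi}]_N$, take $\sigma=1/2$ and $\beta=2\epsilon$. This is valid because averaging changes $I(U_i<u)$ on only one subinterval and changes $u$ by at most $1/M$. In both cases $\sigma\beta=\epsilon$.

Lemma 2 and (T5) give $EW\le K$. The seminorm $[\cdot]_{N'}$ has a supporting functional $\mathbf f$ at $\boldsymbol\eta$ with $\int|\mathbf f|^2\le\sigma^2$. Changing $U_i$ therefore lowers $W$ by at most $2\beta(\int f_i^2)^{1/2}$, and the squares of these bounds sum to at most $4\epsilon^2$. By (T4), with probability at least $1-e^{-x}$,
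$$W\le K+K\epsilon x^{1/2}\le Kx^{3/10}.$$
This proves (A.7).

**Step 4: return to ranks.** For $0\le j\le n$, let $m_j$ be the value of $N^2$ at the indicator vector of the $j$ smallest $U_i$. Let $\delta_0,\ldots,\delta_n$ be the spacings of the $U_i$ in $[0,1]$. Since $N(1,\ldots,1)=0$, we have $m_0=m_n=0$ and
$$n\widehat\kappa=\frac1n\sum_{j=0}^nm_j,\qquad[\boldsymbol\xi]_N^2=\sum_{j=0}^n\delta_jm_j.$$
The spacings are uniform on the simplex and independent of the ranks. By (T7), given the ranks, with probability at least $1/e$,
$$[\boldsymbol\xi]_N^2\ge\frac1{n+1}\sum_jm_j\ge n\widehat\kappa-1.$$
The last inequality uses $\widehat\kappa\le1$. Thus $P\{(n\widehat\kappa)^{1/2}>q+1\}\le eP([\boldsymbol\xi]_N>q)$ for all $q\ge0$. The theorem follows from (A.7) and $3e<9$. □

**Lemma 3** *Always $\lambda(H,G)\le1/4$. In setting (F), $\widehat\lambda\le\lambda(H,G)+o_P(1)$.*

*Proof* Put
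$$h^\circ=E\{h(T)\mid X,\Delta\}=\Delta h(X)+(1-\Delta)\bar h(X)/H(X).$$
This also equals $E\{h(T)\mid X,\Delta,C\}$. Given $C=u\ge t$, the indicator $I(T>t)$ is a function of $(X,\Delta)$. Hence $\bar h(t)=E[h^\circ\{I(T>t)-1/2\}\mid C=u]$, and
$$\sup_{t\le u}\bar h(t)^2\le\tfrac14E\{(h^{\circ})^2\mid C=u\}.$$
Integrating over $u$ proves the first claim.

In setting (F), the time change $\ell$ of Lemma 1 is continuous and leaves $\widehat\lambda$ and $\lambda(H,G)$ unchanged. We may thus take $H(t)=e^{-t}$. Let $t_G=\sup\{t:G(t)>0\}$, which is positive because $\lambda(H,G)>0$, and fix $t_0\in(0,t_G)$. Define
$$\widehat Q(t)=\sum_{s\le t}|\mathbf e_s|^2,\qquad Q(t)=\int_0^t\frac{ds}{y(s)}.$$
Because $y(t_0)>0$, the Glivenko–Cantelli theorem shows that $\widehat H$, $\widehat G$ and $\widehat Q$ converge to $H$, $G$ and $Q$ uniformly on $[0,t_0]$, in probability.

For $|\mathbf v|\le1$, linear interpolation gives a piecewise linear function $\Phi$ with $\Phi(0)=0$ and $\Phi(\widehat Q(t))=\sum_{s\le t}\langle\mathbf e_s,\mathbf v\rangle$. We extend it as a constant after its last knot. By Bessel's inequality, $\int\Phi'^2\le1$, and so $|\Phi(q)-\Phi(q')|\le|q-q'|^{1/2}$. By (A.6),
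$$N(\mathbf v)\le\big\|\widehat H\,\Phi(\widehat Q(\cdot\wedge t_0))\big\|_{\widehat\Gamma}+\{\widehat H(t_0)-\widehat H(t_G)\}^{1/2}. \tag{A.10}$$
The running maximum in the first term is bounded, and it is constant after $t_0$. Uniformly in $\mathbf v$, that term therefore equals $\|H\,\Phi(Q(\cdot\wedge t_0))\|_\Gamma+o_P(1)$.

Set $\gamma(t)=\Phi'(Q(t))/y(t)$ for $t\le t_0$ and $\gamma(t)=0$ afterwards. Let $h(t)=\int_0^t\gamma-\gamma(t)$. Then $h$ is bounded, $Eh(T)=0$, and $\bar h=H\,\Phi(Q(\cdot\wedge t_0))$. Moreover, $h^\circ=\int_0^X\gamma-\Delta\gamma(X)$ is a counting process martingale integral, so
$$J(h)=\int\gamma^2y\,ds\le\int\Phi'^2\le1.$$
Hence $\|\bar h\|_\Gamma^2\le\lambda(H,G)$.

Finally, the Kaplan–Meier estimator satisfies $E\widehat H(t)\ge H(t)$ (Fleming and Harrington 1991, Section 3.2). It follows that
$$\limsup_nE\{\widehat H(t_0)-\widehat H(t_G)\}\le e^{-t_0}-e^{-t_G}.$$
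Letting $t_0\uparrow t_G$ in (A.10) completes the proof. □

*Proof of Theorem 3* By (4), a union bound and $\log a_n=o(L_n)$,
$$\min_{k\in\mathcal A}(n\widehat\kappa_k)^{1/2}\ge\{1-o_P(1)\}\pi^{-1}(2\lambda L_n)^{1/2}.$$
Let $q_n$ be the threshold in Theorem 2 at $x=(1-\epsilon/2)L_n$. In both settings $\widehat\lambda\le\lambda+o_P(1)$, by Lemmas 2 and 3. With probability tending to one, every active variable therefore has $(n\widehat\kappa_k)^{1/2}>q_n$.

By Theorem 2, the expected number of inactive variables exceeding $q_n$ is at most $9p_ne^{-x}$. By Markov's inequality, their number exceeds $p_ne^{-(1-\epsilon)L_n}$ with probability at most $9e^{-\epsilon L_n/2}$, which tends to zero. □

*Proof of Theorem 4* Under $P_0$, let $\mathbf Z$ be uniform on $[0,1]^{p_n}$ and independent of $T$. Take a bounded $h$ with $Eh(T)=0$. Under $P_k$, let $(T,\mathbf Z)$ have density
$$1+\theta h(t)\sqrt2\cos(\pi z_k)$$
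relative to $P_0$, and keep the same independent censoring time. For small $\theta>0$, this preserves the marginals of $T$ and $\mathbf Z$, satisfies A2, and has $\mathcal A=\{k\}$. Also,
$$d_k(t,z)=\theta\bar h(t)\sqrt2\sin(\pi z)/\pi.$$
Using $\int_0^1\sin^2(\pi z)\cos(\pi z)\,dz=0$, we find
$$\kappa_k=\frac{\theta^2}{\pi^2}\|\bar h\|_\Gamma^2,\qquad\omega_k=\frac{\theta^2}{\pi^2}E_0\bar h(X)^2. \tag{A.11}$$
The likelihood ratio of one observation is $1+\theta W$, where $W=h^\circ\sqrt2\cos(\pi Z_k)$ is bounded, $E_0W=0$ and $E_0W^2=J(h)$.

(i) In setting (F), put $s_h=\|\bar h\|_\Gamma^2$. By the definition of $\lambda(H,G)$, we can choose $h$ with $s_h>0$ and
$$\lambda J(h)/s_h\le1+\epsilon/3. \tag{A.12}$$

In setting (U), put $s_h=E_0\bar h(X)^2$. Choose $0<t_0<t_1$, possibly depending on $n$, such that $P(t_0\le C<t_1)\ge(1+\epsilon/3)^{-1}$. Let $T$ take the values $t_0$ and $t_1$ with equal probability, and set $h(t_0)=-1$ and $h(t_1)=1$. Then $J(h)\le1$ and $\bar h=1/2$ on $[t_0,t_1)$. Hence $s_h\ge P(t_0\le C<t_1)/4$, and (A.12) holds again.

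In either setting, take $\theta^2=2\lambda L_n/(ns_h)$, which tends to zero. By (A.11) and $\kappa_k\ge\omega_k$, the stated signal conditions hold. Let $\mathcal L_k$ be the sample likelihood ratio of $P_k$ to $P_0$. Under $P_k$, the variable $\log\mathcal L_k$ has variance $O(L_n)$ and mean
$$n\theta^2J(h)/2+O(n\theta^3)\le\{1+\epsilon/3+o(1)\}L_n.$$
Thus $P_k\{\log\mathcal L_k>(1+\epsilon/2)L_n\}\to0$, and this probability does not depend on $k$. A change of measure gives
$$\frac1{p_n}\sum_kP_k(k\in\widetilde{\mathcal A})\le\frac{e^{(1+\epsilon/2)L_n}}{p_n}E_0|\widetilde{\mathcal A}|+o(1)\le e^{-\epsilon L_n/2}+o(1).$$

(ii) Use the two-point construction with $P(t_0\le C<t_1)\ge1/2$ and $\theta=4\sqrt2\pi v$. The density is nonnegative because $8\pi v<1$. By (A.11), both utilities are at least $4v^2$ under $P_k$, and both vanish under $P_0$. The Kullback–Leibler divergence between the two sample laws is at most $n\theta^2J(h)\le32\pi^2nv^2$. Any test between two laws at divergence $\mathrm{KL}$ has an error probability of at least $e^{-\mathrm{KL}}/4$ under one of them (Tsybakov 2009, Theorem 2.2). This proves the claim. □
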